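# Ensemble stability in cyclic spatial games: a four-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study equilibrium selection by log-linear dynamics on a circle with nearest-neighbor interactions, when the number of players tends to infinity before the noise tends to zero. We treat an open set of nonpotential coordination games with three strategies, in which strategy $i$ invades strategy $i-1 \pmod 3$ with a sufficient payoff margin. Let $c_i$ be the cost of the cheapest deviation from convention $i$. A fixed population selects the convention with the largest $c_i$. We prove that, for generic payoffs in this set, a large population selects the one with the largest $\min\{c_i,\frac43c_{i-1}\}$. The two rules disagree on an open subset. There we find the exponential order of the population size at which one replaces the other.

## 1 Introduction

A standard way to choose among Nash equilibria is to let players best respond to their opponents with rare mistakes. Configurations which keep a positive stationary probability as the noise vanishes are called **stochastically stable** [3–7]. They can be found by comparing the costs of trees [8]. The number of players is held fixed in this limit, so mistakes must be rare in the population as a whole.

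Miękisz [1] gave a game on a circle in which the stochastically stable configuration depends on the number of players. He also pointed out that in a large population with small fixed noise one should ask a different question: which strategy is used by almost everybody? Such a strategy is **ensemble stable** [2]. For potential games this is a question about Gibbs states. In [2] the two notions are separated in potential games, either by an exact tie in the potential or at intermediate noise, and their comparison in nonpotential games is left open. For such games there is no general formula for the stationary state, and tree estimates are not uniform in the number of players.

More is known about well-mixed populations. With two strategies, the order of the two limits is irrelevant for noisy best response [9], although it can matter for imitation [10]. With three strategies, the limit in which the noise vanishes first is analyzed in [11].

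Here we determine the ensemble-stable strategy for generic games in an open set of three-strategy coordination games on the circle. These are games with a sufficiently strong cycle of risk dominance (Definition 1). The criterion contains a sharp constant, $4/3$, which comes from random fluctuations of the boundaries between conventions and has no counterpart in the tree formula.

Without noise, our dynamics is close to the three-color cyclic particle system [12–14], and we use the description of that system by particles on edges. Winkler, Reichenbach and Frey [15] added mutations, with rates independent of the color, and studied the density of boundaries by scaling arguments. Indirect effects of cyclic dominance, such as the survival of the weakest, are known in other models [16, 17]. We know of no earlier selection theorem for mutation rates of different exponential orders in this setting.

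Section 2 describes the model. Section 3 contains the results and an example. The two regimes of the main theorem are treated in Sections 4 and 5, and Section 6 lists what remains open.

## 2 Cyclic games and their fronts

There are $n\ge3$ players on a circle. Strategies are elements of $\mathbf Z_3$, and $X_x$ is the strategy of player $x$. A player who uses $k$ against neighbors using $l$ and $r$ receives $U(k,l)+U(k,r)$.

Each player has a Poisson clock of rate one. When it rings, he chooses $k$ with probability proportional to
$$e^{\beta(U(k,l)+U(k,r))},\qquad \beta=1/\epsilon .$$
This **log-linear dynamics** has a unique stationary distribution $\mu_n^\epsilon$, the same as for the discrete-time chain of [1]. The **cost** of a choice is the payoff lost relative to a best response. Put
$$c_i=2\,(U(i,i)-U(i+1,i)),\qquad c=\min_i c_i .$$

**Definition 1.** *A game is **strongly cyclic** if for every $i$*
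$$U(i,i)>U(i+1,i)>U(i-1,i)\tag{1}$$
*and, for both $k\ne i+1$,*
$$U(i+1,i)+U(i+1,i+1)>U(k,i)+U(k,i+1)+\tfrac43c .\tag{2}$$

These conditions define an open set of games. By (1), the homogeneous configurations $X^i$ are strict Nash configurations. By (2), $i+1$ risk dominates $i$ for every $i$, so there is no potential.

The best response is $i$ between two $i$'s, and $i+1$ between $i$ and $i+1$. We call the choice of $i+1$ between two $i$'s a **mutation**. It costs $c_i$. Every other mistake costs more than $4c/3$ by (2).

A **domain** is a maximal interval of players with the same strategy. An edge between strategies $i$ and $i+1$ carries a **front**, which points toward $i$. Under best response, a front jumps over the site it points to when that site rings. If both edges at the ringing site carry fronts, the fronts collide instead:

- Two opposite fronts **annihilate**.
- Two fronts with the same direction are replaced by one front with the other direction. We call this a **reversal**, and call the two old fronts the parents of the new one.

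A domain is **growing**, **shrinking** or **travelling** according as its two fronts point outward, inward or the same way.

A **right path** starts on an edge and jumps over the site on its right whenever that site rings. Left paths are defined symmetrically; compare the virtual particles of [14]. A front follows a path while it exists. Nothing on the left of a right path can influence the sites on its right by crossing it. Paths with the same direction are independent Poisson processes until they meet.

We use the scales
$$\delta=e^{-\beta c},\qquad u=\delta^{-1/3},\qquad \tau=u^2=\delta^{-2/3}.$$
Throughout, $\beta$ is large, rounding is ignored, and $K,\kappa$ are positive constants independent of $\beta$ and $n$. An event holds **with overwhelming probability** (w.o.p.) if its complement has probability $O(e^{-K\beta})$ for every $K$. For example, let $t\ge\beta^2$. By Poisson tail bounds, w.o.p. all paths starting in a given box of size $e^{O(\beta)}$ stay within $\beta\sqrt t$ of their unit-speed lines for time $t$.

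## 3 Stochastic stability and ensemble stability

**Definition 2.** *$X^i$ is **stochastically stable** if $\lim_{\epsilon\to0}\mu^\epsilon_n(X^i)>0$. It is **ensemble stable** if*
$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\mu_n^\epsilon(X_0=i)=1 .$$

The second notion is the low-noise ensemble stability of [2]. The first is settled by the usual argument.

**Theorem 1.** *In a strongly cyclic game, let $c_j$ be strictly the largest of the three costs. Then $\mu_n^\epsilon(X^j)\to1$ as $\epsilon\to0$, for every $n\ge3$.*

**Proof**: Without noise, any front can be moved until it collides, and collisions reduce the number of fronts. Hence the $X^i$ are the only recurrent states. By the tree formula [5, 8], the limit is supported on the roots of the cheapest spanning trees on these states. Leaving $X^i$ costs at least $c_i$, and one mutation leads to $X^{i+1}$. So the cheapest tree rooted at $X^i$ costs $c_0+c_1+c_2-c_i$. ∎

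Our main result is the following.

**Theorem 2.** *In a strongly cyclic game, assume that $c_0,c_1,c_2$ are distinct and that the middle one is not equal to $4c/3$. Then*
$$\min\{c_i,\tfrac43c_{i-1}\}$$
*has a unique maximizer $s$, and $X^s$ is ensemble stable. Moreover, for every $\gamma>2c/3$,*
$$\lim_{\epsilon\to0}\ \inf_{n\ge e^{\gamma/\epsilon}}\mu_n^\epsilon(X_0=s)=1 .$$

Whenever the two notions disagree, the exponent $2c/3$ is sharp.

**Theorem 3.** *Under the same assumptions, suppose that $s\ne j$. Then for every $0<\gamma<2c/3$,*
$$\lim_{\epsilon\to0}\ \inf_{3\le n\le e^{\gamma/\epsilon}}\mu_n^\epsilon(X^j)=1 .$$

From now on $C$ is the strategy with $c_C=c$, and $A=C+1$, $B=C+2$. Thus $B$ invades $A$, $C$ invades $B$, and $A$ invades $C$. Comparing the three minima gives two cases.

- If $c_A,c_B>4c/3$, then $s=B$, however large $c_A$ is.
- If the middle cost is below $4c/3$, then $s=j$.

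In particular, $s\ne j$ exactly when $c_A>c_B>\frac43c_C$.

**Example 1.** Let $8<\alpha<10$ and
$$U=\begin{array}{c|ccc} &A&B&C\\ \hline A&10&0&\alpha\\ B&7&10&0\\ C&0&8&10\end{array}$$
Here $c_A=6$, $c_B=4$ and $c_C=20-2\alpha$. Between two different neighbors the best response wins by at least $7$, so the game is strongly cyclic.

For all $\alpha$ and $n$, the stochastically stable configuration is $X^A$. The ensemble-stable one is $X^A$ for $\alpha<8.5$ and $X^B$ for $\alpha>8.5$. Thus raising a payoff of $A$ makes a large population abandon $A$. For $\alpha=9$, the change from $A$ to $B$ occurs at $n=e^{(4/3+o(1))/\epsilon}$.

The exponents have a simple heuristic origin. A droplet of $C$ spreading in $B$ is hollowed out by mutations to $A$, which leave a travelling layer of $C$ at each end. A layer of width $\ell$ is cut by mutations at rate $\delta\ell$, and closes by diffusion in time $\ell^2$. The two effects balance at $\ell=u$, so the layer lives for a time $\tau$. Then $B$ recovers the lost ground. Each droplet therefore occupies a space-time area $\tau^2=\delta^{-4/3}$, and $B$ survives if $e^{-\beta c_B}\tau^2$ is small.

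## 4 One cost far below the others

In this section $c_A,c_B>4c/3$. The **reduced dynamics** allows no mistakes except mutations from $C$ to $A$. Each ring is independently **flagged** with the probability of this mutation, which lies in $[\delta/3,\delta]$. A flagged ring between two $C$'s gives $A$, and all other rings give the best response.

We couple the true and reduced rules so that they agree except at **faulty** rings. Each ring is independently faulty with a probability $\delta'$ such that $\delta'\tau^2$ is exponentially small in $\beta$.

A **gap** is a maximal interval without $B$. Put $\theta=\beta^2\tau$.

**Lemma 1.** *Start the reduced dynamics on $\mathbf Z$ from any configuration with a single gap, of length at most $\tau^3$. Then w.o.p. there is no $C$ at time $\theta$.*

**Proof**: We show that, from any gap of length at most $\tau^4$, $C$ dies out by time $K\tau$ with probability at least $\kappa$. The lemma follows by making $\beta^2/K$ attempts.

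The reduced dynamics never puts $B$ inside the gap, so the gap remains an interval. Let $\ell$ be the length of its rightmost domain. While $C$ is present and this domain exists, the update rule gives:

(∗) Apart from mutations, which affect only a $C$-domain, $\ell$ increases at rate at least one. It decreases by unit steps, at rate at most one.

Call the right end **sealed** if $C$ has died out, or if the rightmost domain is an $A$-domain with $\ell\ge u$. Steps 1 and 2 show that it becomes sealed within time $K_1\tau$ with probability at least $p$, for some constants $K_1,p>0$.

*Step 1.* Suppress mutations within distance $40u$ of the right end. This removes transitions of total rate at most $40u\delta=40/\tau$. Restoring them over a time $O(\tau)$ lowers the probability of any event by at most a constant factor.

Run the process for time $3u$. If the rightmost domain is then an $A$-domain, wait until $\ell\ge u$ or until it disappears and leaves a $C$-domain at the end. When the rightmost domain is a $C$-domain, wait until $\ell\ge40u$ or until it disappears. We also stop if $C$ dies out. By (∗), the expected waiting time is $O(\tau)$.

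Suppose that the $C$-domain disappears but some $C$ remains. The new rightmost domain is an $A$-domain which just had $C$ on both sides. Its right front either existed at time $0$, or was born by a mutation at least $40u$ from the end. In both cases w.o.p. that front lived for at least $3u$.

During this time the domain lost no site. Indeed, it could do so only with $B$ on its left, and then $B$ would still be there. Hence w.o.p. its length exceeds $u$.

So with probability at least $\kappa$, in time $O(\tau)$, either the end is sealed or the last $40u$ sites of the gap all play $C$.

*Step 2.* In the second case, start right paths from both ends of these $40u$ sites. The sites between the paths play $C$ until the first mutation among them. With probability at least $\kappa$, the distance between the paths stays in $[30u,50u]$ for time $\tau$. Flags are independent of ring times and $\delta u\tau=1$. So with probability at least $\kappa$, the first mutation also occurs in this period, at a distance between $10u$ and $20u$ from the right end.

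With probability at least $\kappa$ a neighbor joins the mutant within unit time. After a further time $u$, w.o.p. there is an interval $I$ of $A$'s of length $3u/2$, within $25u$ of the right end.

Start right paths $P_1<P_2<P_3$ from the two ends of $I$ and from the right end of the gap. Until the $A$-domain of $I$ becomes rightmost, it contains all sites between $P_1$ and $P_2$. The end of the gap never passes $P_3$. By the invariance principle, with probability at least $\kappa$, $P_2$ meets $P_3$ within time $\tau$ while $P_2-P_1$ stays above $u$. This seals the right end.

*Step 3.* Seal the right end. For any constant $K_2$, (∗) shows that with probability at least $\kappa(K_2)$, within time $\tau$, either $\ell$ reaches $K_2u$ or $C$ dies out. Take $K_2$ so large that $\ell$ then stays above $u$ for time $K_1\tau$, or until $C$ dies out, with probability at least $1-p/2$. Apply Steps 1 and 2 to the left end. With probability at least $\kappa$, both ends are now sealed at once.

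During the next $t=\tau^{0.9}$ time units, w.o.p. both end domains keep length at least two while $C$ is present. So the $C$'s evolve as if every $B$ were replaced by $A$. In that two-strategy system a pair $AA$ is permanent and spreads along paths.

A flagged ring at $x$, followed by a ring at $x+1$ before $x$ rings again, always creates such a pair. For a given site, this happens within distance $t/4$ and before time $t/2$, except with probability $e^{-\kappa\delta t^2}=e^{-\kappa\tau^{0.3}}$. A union bound shows that w.o.p. no $C$ is left at time $t$. ∎

**Lemma 2.** *Let $L=\tau e^{\eta\beta}\le\tau^2$, with $\eta>0$ fixed. Start the reduced dynamics from any configuration equal to $B$ outside $[-50L,50L]$. Then w.o.p. there is no $C$ at time $L/2$.*

**Proof**: No gap is ever created, and each gap evolves as if it were alone until it merges with another. W.o.p. all gaps stay in $[-51L,51L]$ up to time $L/2$.

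Put $S=\sqrt{L\theta}$. A gap consisting only of $A$'s shrinks from both ends. Hence, by Lemma 1, w.o.p. every gap of length at most $S$ vanishes or merges within time $10S$. In that time the number of gaps falls from $N$ to at most $N/2+KL/S$. After $O(\beta)$ such rounds there are $O(L/S)$ gaps.

In each further period of length $\theta$, w.o.p. either two gaps merge or $C$ dies out. The total time is $O(\beta S+\theta L/S)=o(L)$. ∎

**Proof of Theorem 2 when $c_A,c_B>4c/3$**: We use a block construction and a contour estimate, in the manner of [18]. Choose $\eta$ so small that $\delta'L^2\to0$ and $\beta^3L\le e^{\gamma\beta}\le n$.

With probability $1-o(1)$, a box of size $O(L)$ has no faulty ring. The following statements therefore hold for the true dynamics with probability $1-o(1)$, uniformly in the initial configuration.

(a) At time $L/2$ there is no $C$ in $[-40L,40L]$.

(b) If initially there is no $C$ in $[-30L,30L]$ and $X_0=X_1=B$, then all of $[-3L,3L]$ plays $B$ during $[4L,6L]$.

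(c) If initially all of $[-L,L]$ plays $B$, then $X_0=X_1=B$ at time $L/2$.

All three use the bound on the speed of paths. Statement (a) also uses Lemma 2. Statement (b) uses the fact that, in the absence of $C$, a pair $BB$ spreads along paths. Given the initial configuration, the required events depend only on the clocks in $[-100L,100L]$.

Call $(z,k)$ **occupied** if all of $2Lz+[-L,L]$ plays $B$ at time $5Lk$. Call it **bad** if it is occupied but one of $(z\pm1,k+1)$ is not. We consider only $|z|\le\beta^2$. Condition on successive levels and use the independence of distant clocks. By (a)–(c), any $r$ given points are all bad with probability at most $p_1^r$, where $p_1\to0$.

Suppose that $(0,0)$ is occupied and $(0,k)$ is not, with $k$ even. In the region $|z|\le\min\{l,k-l,\beta^2\}$, take the points reachable from $(0,0)$ through occupied points by steps $(z,l)\to(z\pm1,l+1)$. A self-avoiding dual contour, running from the left side of the region to the right side, separates them from $(0,k)$.

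At least half of its steps go to the right, and each of those crosses a bond leaving a bad point. Thus a contour with $r$ steps determines at least $r/4$ bad points. If it starts at height $l$, then $r\ge\min\{l,k-l,\beta^2\}$. Summing over contours gives, from any configuration in which $(0,0)$ is occupied,
$$P\big((0,k)\text{ is not occupied}\big)\le Kp_1^{1/4}+Kk\,(3p_1^{1/4})^{\beta^2}.\tag{3}$$

From an arbitrary configuration, $(0,1)$ is occupied with probability at least $q=e^{-K\beta}$. To see this, use (a), let players $0$ and $1$ choose $B$ in the next unit of time, and then use (b).

Put $k_*=2\lceil\beta/q\rceil$. With probability $1-o(1)$, some $(0,k)$ with even $k\le k_*$ is occupied. Apply (3) from the first such time. Then $(0,k_*)$ is occupied with probability $1-o(1)$. Starting from $\mu_n^\epsilon$ proves the claim. ∎

**Proof of Theorem 3**: Here $j=A$, $c_A>c_B>4c/3$, and $n/\tau$ is exponentially small.

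Consider the reduced dynamics on the circle. By Lemma 1, w.o.p. every gap vanishes or merges, possibly with itself, within time $10\theta$. After $O(\beta)$ rounds the configuration is $X^B$ or contains no $B$. In the latter case a pair $AA$ appears at rate at least $\kappa n\delta$ and covers the circle.

So w.o.p. $X^A$ or $X^B$ is reached by time $t_*=\beta^4(\tau+1/(n\delta))$. Since $n\delta't_*\to0$, the coupling gives
$$\mu_n^\epsilon(X^A)+\mu_n^\epsilon(X^B)\to1 .$$

In $X^B$ a mutant appears at rate at least $\kappa ne^{-\beta c_B}$, and a neighbor joins it with probability at least $1/2$. Its two fronts then follow paths, which w.o.p. meet within time $n\beta^2$.

In the reduced dynamics, they can be stopped earlier only if one is caught from behind by a front born at a mutation. W.o.p. this requires a mutation within distance $\beta^3\sqrt n$ of one of them, which has probability $O(\beta^5\delta n^{3/2})=o(1)$. Once they meet, no $B$ is left. Hence, with probability at least $\kappa$, the true process visits $X^A$ before returning to $X^B$.

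The stationary rate of entering $X^A$ equals the rate of leaving it. By (1), we get
$$\kappa ne^{-\beta c_B}\mu_n^\epsilon(X^B)\le 2ne^{-\beta c_A}.$$
Thus $\mu_n^\epsilon(X^B)\to0$. ∎

## 5 Two comparable costs

Now the middle cost $c'$ is less than $4c/3$, and $n\ge\tau$. Droplets overlap, and reversals can produce new growing domains without any mutation. The main task is to show that this activity cannot sustain itself at a high density.

Fix $\gamma'\in(c'/2,2c/3)$ and put
$$T=e^{\gamma'\beta},\qquad w=\beta\sqrt T .$$
Then $\delta wT\le\delta w\tau=\beta\sqrt{T/\tau}$, which is exponentially small. In this section $f\lesssim g$ means $f\le\beta^Kg$.

Every revision gives the best response with probability at least $1-2\delta$. After rescaling time by this factor, we can drive the process by two independent Poisson families at each site. **Rings** have rate one and give the best response. **Marks** have rate $O(\delta)$ and use the remaining part of the choice distribution. Paths use rings only. Let $\delta_i$ be the rate of mutation between two $i$'s; it is of order $e^{-\beta c_i}$.

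We run the stationary process for all real times, and lift it periodically to $\mathbf Z$ in geometric arguments. The **rate** of a class of events is their expected number per site and unit time. The process keeps returning to homogeneous configurations, so rates can be compared by counting events between such returns.

Let $M$ be the density of fronts and $D$ the rate of reversals. Put
$$a=T^{-2}+\delta wM .\tag{4}$$
Events near which a local w.o.p. property fails have rate less than $T^{-2}$, by the Cauchy–Schwarz inequality. We discard them without further comment. A mark adds at most two fronts and a collision removes at least one, so collisions have rate $O(\delta)$.

A mark is **crowded** if there is a front within distance $10w$ just before it. We regard a crowded mark as ending any fronts on its two edges and starting new ones. An uncrowded mark at $(x,t)$ is **regular** if there is no crowded mark in the two strips
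$$\{(y,t'):\ t<t'\le t+T,\ \ \big||y-x|-(t'-t)\big|\le10w\}.$$
Crowded marks have rate $O(\delta wM)$. W.o.p. a strip of area $O(wT)$ contains at most $\beta$ marks. Hence marks which are not regular have rate $\lesssim a$.

An uncrowded mark which changes a strategy creates two **twin** fronts. If the mark is regular, w.o.p. nothing disturbs the twins until they separate or annihilate each other. They can separate only if the change was a mutation.

We also use the following fact. It holds because the two fronts in question can only move apart.

(∗∗) If a left front annihilates with a right front lying on its right, then one of them was born next to the other.

**Lemma 3.** *Let $Y$ be the rate of fronts which are born at a mark and end in a reversal before age $T$. Then $Y\lesssim a+\delta wTD$.*

**Proof**: It suffices to consider a right front $f$ born at a regular mark $z=(x,t)$. It stays within about $w$ of the unit-speed line from $z$.

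Start a right path from $(x-3w,t)$. While $f$ lives, this path stays behind it. By regularity, no mark falls in or next to the stretch between them. No front can overtake the path, so the only front which can lie strictly between them is the twin of $f$, a left front. Therefore the other parent $g$ in the reversal lies ahead of $f$.

Followed backward, $g$ stays within $3w$ of the same line. It did not exist at time $t$, since $z$ is uncrowded. It was not born at a later mark, since $z$ is regular. So $g$ was born at a reversal to the right of $f$, in a strip of area $O(wT)$ determined by $z$.

While $f$ lives, the mark $z$ has no influence on the part of this strip to the right of $f$. Influence cannot travel around the circle in the available time, because $n\gg T$. Hence the same reversal occurs in the process with $z$ deleted.

Mecke's formula [19, Theorem 4.1] states that, for a Poisson process $\omega$ with diffuse intensity $\nu$ and for $F\ge0$,
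$$E\sum_{z\in\omega}F(z,\omega\setminus\{z\})=\int EF(z,\omega)\,\nu(dz).$$
Apply it to the marks after time $0$, with an independent stationary initial state. The rate of such $z$ is at most $O(\delta)$ times the expected number of reversals in the strip. That number is $O(wTD)$. ∎

The next lemma is the key estimate. Recall that $j$ has the largest cost.

**Lemma 4.** $D\lesssim\delta_j+a$.

**Proof**: *Step 1: reversals force long curves.* Join two fronts if they are twins or if they annihilate each other. The resulting space-time curves are finite, and resemble the level lines of polynuclear growth [20]. They end only at crowded marks and at reversals. Each reversal has two incoming ends, its parents, and one outgoing end.

Incoming ends have rate $2D$, and all other ends have rate at most $D+O(a)$. So curves with two incoming ends have rate at least $D/2-O(a)$.

Call such a curve a **valley** if all its fronts are born at regular marks and its two end fronts live for at least $T$. If $V$ is the rate of valleys, then
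$$D\lesssim V+Y+a.\tag{5}$$

All twins in a valley come from mutations. By (∗∗), each of its annihilations joins a right front to a left front on its right. Read from left to right, a valley therefore consists alternately of left and right fronts, beginning with a left one and ending with a right one. All of them separate the same two strategies $i,i+1$. We call $i$ the type of the valley.

Thus a valley is the graph of a function $t(y)$ on an interval of sites, where $t(y)$ is the time at which it switches $y$ from $i$ to $i+1$. Call its earliest point the **bottom**. The interval extends at least $T/2$ on each side of the bottom. Moreover, $t(y\pm1)$ is no later than the first ring at $y\pm1$ after $t(y)$. So the valley reaches each site no later than the paths from its bottom.

*Step 2: nothing crosses a valley.* An edge $(y,y+1)$ in the interval carries a front of the valley exactly between the times $t(y)$ and $t(y+1)$. After both times, we say that the edge is **above** the valley.

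An edge is empty at the moment it becomes above. An edge adjacent to it is either above or carries a front of the valley. These fronts take part in no reversal inside the interval.

Consequently, follow a front above the valley backward in time, passing to its parents at reversals. As long as we stay inside the interval, we stay above the valley. In particular, we never go back beyond the time of the bottom.

*Step 3: counting valleys.* Take a space-time square of side $h=T/100$, with central site $x_0$ and initial time $t_0$. Every valley with its bottom in the square switches $x_0$ during $[t_0,t_0+2h]$. Different valleys do so at different times. Consider two consecutive such times $t'<t''$ for valleys of the same type.

Suppose that there is no mark or collision at $x_0$ in $(t',t'']$. Then all changes at $x_0$ in this period are jumps of fronts, and each adds one to the strategy. Together they make at least one full cycle. So some front $g$ switches $x_0$ from $j$ to $j+1$.

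This front is above the valley of time $t'$. Over a time $2h$, its ancestors cannot be more than $3h$ from $x_0$. By Step 2, $g$ and all its ancestors were born after $t_0$ and within that distance. Hence $g$ was born in one of three ways:

- by a mutation from $j$ to $j+1$;
- at a mark which is not regular;
- at a reversal all of whose ancestors lived less than $T$.

The first two kinds have total rate $\lesssim\delta_j+a$. Reversals of the third kind are the internal vertices of a binary forest whose leaves are counted by $Y$. Their rate is therefore at most $Y$.

Different intervals $(t',t'']$ give different fronts $g$. There are at most three first valleys, one of each type. Marks and collisions at $x_0$ contribute $O(\delta h)=O(1)$ in expectation. Therefore
$$Vh^2\lesssim1+h^2(\delta_j+a+Y).$$
With (5) and Lemma 3, this gives $D\lesssim\delta_j+a+\delta wTD$. The last term can be absorbed on the left. ∎

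Let $\rho_i=\mu_n^\epsilon(X_0=i)$, and let $m_i$ be the density of $i$-domains.

**Lemma 5.** *For $i\ne j$,*
$$\delta_i\rho_i+\delta_i^{2/3}m_i\lesssim\Lambda:=\delta_{i-1}\rho_{i-1}+D+a .$$

**Proof**: We first hide mistakes which disappear at once. When an uncrowded mark changes $X_x$, look ahead to see which of $x-1,x,x+1$ rings first. If the change is a mutation and a neighbor rings first, call it a **birth**. Births occur at rate $\frac23\delta_i$ at each uncrowded site of an $i$-domain.

In all other cases the new strategy, if undisturbed, vanishes at the next ring of $x$ without affecting anybody. We hide it. We uncover it if another front or a mark first comes within distance three, which w.o.p. does not happen for regular marks.

For the rest of the proof we erase hidden sites. Their density is $O(\delta)$ and $\delta^{5/3}\le a$, so this does not affect the claim.

*A Lyapunov function.* Put
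$$\lambda=\lceil\delta_i^{-1/2}\rceil,\qquad \ell_*=\min\{\ell,\lambda\},\qquad \varphi(\ell)=\frac{\ell-\ell_*/2}{\lambda}.$$
Note that $w<\lambda<n$. Give an $i$-domain of length $\ell$ the weight
$$\begin{cases}\varphi(\ell)&\text{if it is shrinking,}\\ \varphi(\ell)+\ln\ell_*&\text{if it is travelling,}\\ \varphi(\ell)+3\ln\lambda-\ell_*/\lambda&\text{if it is growing or is the whole circle.}\end{cases}$$
Let $G$ be the total weight. Changing one site changes $G$ by $O(\beta)$. By stationarity, the expected change of $G$ is zero.

We compare this change with an **ideal drift**. In the ideal drift, each end of each $i$-domain jumps at rate one, and each interior site splits the domain at rate $\frac23\delta_i$. A shrinking domain of length one instead disappears at rate one, and travelling domains of length one are omitted. There are four sources of difference.

1. The ideal drift omits reversals, crowded marks, uncoverings, births of $i$-domains, and the annihilations in (∗∗). Each such annihilation can be charged to a reversal or to a mark which is not regular, so the total rate is $\lesssim\Lambda$. It also omits mergers of $i$-domains across strategy $i-1$. These destroy fronts between $i-1$ and $i$, which are created only by the events just listed. Their rate is also $\lesssim\Lambda$.

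2. An end of an $i$-domain may be blocked, in that its next ring would cause a merger or a reversal. Such ends have density $\lesssim\Lambda$ by item 1. This includes the travelling domains of length one.

3. The ideal drift includes splits at crowded sites. Their rate is $\lesssim a$.

4. Looking ahead changes the ring rates only at three sites, and only until the first of them rings. W.o.p. this takes less than $\beta^2$. After a regular birth inside an $i$-domain, both pieces are meanwhile longer than $w$, so a jump of a new front changes $G$ by $O(1/w)$. Regular hidden marks contribute nothing. Births of $i$-domains and marks which are not regular contribute $\lesssim\Lambda$.

Hence the expected ideal drift per site has absolute value
$$\lesssim\Lambda+\delta_i\rho_i/w .\tag{6}$$

*The ideal drift.* The function $\varphi$ is increasing and convex, with $\varphi(0)=0$. So a split never increases the sum of the $\varphi$ terms. It lowers that sum by at least $1/2$ if both pieces have length at least $\lambda$.

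A shrinking domain splits into two shrinking ones. Its drift is at most
$$-\frac1{2\lambda}-\frac13\delta_i(\ell-2\lambda)_+\le-\kappa\Big(\delta_i\ell+\frac1\lambda\Big).$$

A growing domain splits into two travelling ones, and the whole circle becomes one shrinking domain. Either split lowers the weight by at least $\ln\lambda-1$. Jumps contribute $-1/\lambda$ if $\ell<\lambda$, and at most $2/\lambda$ otherwise. Again the drift is at most $-\kappa(\delta_i\ell+1/\lambda)$.

For a travelling domain with $\ell\ge2$, jumps contribute the second difference of the weight. This is $\ln(1-\ell^{-2})$ for $\ell<\lambda$, at most $-1/(2\lambda)$ for $\ell=\lambda$, and zero for $\ell>\lambda$.

A split of such a domain gives one travelling and one shrinking piece, and never raises the weight. It lowers the weight by at least $1/2$ if the travelling piece has length at most $\ell_*/2$, or if both pieces have length at least $\lambda$. At least $\kappa\ell-K$ sites give such a split. So the drift is at most $-\kappa(\delta_i\ell+\ell^{-2})$.

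Finally,
$$\delta_i\ell+\ell^{-2}\ge\delta_i^{2/3}\qquad\text{and}\qquad 1/\lambda\ge\delta_i^{2/3}.$$
Thus every domain which was not omitted has drift at most $-\kappa(\delta_i\ell+\delta_i^{2/3})$. Sum over domains, use (6), and absorb the term $\delta_i\rho_i/w$. ∎

**Proof of Theorem 2 when $c'<4c/3$**: Apply Lemma 5 to $i=j+1$ and then to $i=j+2$, and use Lemma 4. We obtain
$$\delta_i\rho_i+\delta_i^{2/3}m_i\lesssim\delta_j+a\qquad(i\ne j).\tag{7}$$
Since $C\ne j$, this gives $m_C\lesssim\tau(\delta_j+a)$.

Let $M_i$ be the density of fronts between $i$ and $i+1$. Each jump of such a front turns an $i$ into an $i+1$. Marks and collisions have rate $O(\delta)$, so stationarity of $\rho_i$ gives $M_{i-1}-M_i=O(\delta)$. Hence
$$M\le3m_C+O(\delta)\lesssim\tau(\delta_j+a).$$

Substitute this in (4). Since $\delta w\tau$ is exponentially small, we get $a\le2T^{-2}+\delta_j$. Now (7) yields
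$$\rho_i\lesssim e^{-\beta(c_j-c_i)}+e^{-\beta(2\gamma'-c_i)}\qquad(i\ne j).$$
Both terms are exponentially small, because $c_i\le c'<\min\{c_j,2\gamma'\}$. Thus $\rho_j\to1$, uniformly in $n\ge\tau$. ∎

## 6 Discussion

For generic strongly cyclic games on the circle, both orders of the small-noise and large-population limits select a single convention, but they follow different rules. Stochastic stability depends only on the ordering of the three costs. Ensemble stability also depends on their ratios. A convention can be arbitrarily harder to leave than the other two and still be almost absent from a large population. No tie between payoffs is needed for this.

We have not treated the borderline case in which the middle cost equals $4c/3$. We have also not treated cyclic games which violate the margin in (2). Cheap mistakes at a front can change its speed and the lifetime of a travelling layer, so we expect other exponents there. Games with more strategies, and lattices of higher dimension, remain open as well.
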